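# Relational Networks Count Beyond Their Hypertree Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of a network for relational data can be measured by the join queries whose answers it can count. Networks of order $k$, whose hidden tables are indexed by joins of $k$ rows, separate the same databases as counts of queries of generalized hypertree width at most $k$. This leaves open whether they can count any wider query. For graphs and treewidth, the corresponding networks cannot. We show that for relational data this holds only when $k=1$. For every $k\ge 2$, order-$k$ networks count a query whose generalized, and even fractional, hypertree width exceeds $k$. We also determine the size of the effect up to an additive constant: the widest queries counted at order $k$ have generalized hypertree width between $3k-12$ and $3k-1$. The main tool is that a query can be counted whenever a small separator can be swept across it, even if the separator sometimes has to move backwards.

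## 1 Introduction

A relational database is a collection of *tables*, and a *join query* asks for the combinations of rows that agree on shared columns. Many useful features are numbers of answers to such queries, such as the number of customers who bought two given products, or the number of cycles of payments between accounts. A natural way to describe an architecture is therefore to list the queries that it can count.

For higher-order graph networks this list is known. Each level of the Weisfeiler–Leman hierarchy counts the patterns up to a certain treewidth [7, 8], and no others [16]. For relational data the first half has an analogue, with *generalized hypertree width* in place of treewidth [4, 18]. The second half would say that the queries of width at most $k$ are *homomorphism distinguishing closed* [17], meaning that their counts determine the count of no other query. To our knowledge this question has remained open.

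In this paper we answer it for every $k$. We first show that a query is counted at order $k$ if it has a *sweep* of width $k$. A sweep moves a separator, always covered by $k$ atoms, from one end of the query to the other. Unlike a tree decomposition, it may return to a variable that it has already released. Table 1 shows our running example, which has a sweep of width two and no decomposition of width two.

We then construct queries for which these returns save a factor approaching three, and prove that no query allows a larger saving.

| time | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| guard 1 | $z_0,w,w'$ | $z_0,z_1,w'$ | $z_1,z_2,w'$ | $z_2,w,w'$ | $z_2,z_3,w$ | $z_3,z_4,w$ | $z_4,w,w'$ |
| guard 2 | $u,u'$ | $u',w$ | $u',w$ | $u,u'$ | $u,w'$ | $u,w'$ | $u,u'$ |

**Table 1.** The running example. Guard 1 advances along the path $z_0,\dots,z_4$. Guard 2 crosses the edge $uu'$ forwards, backwards, and forwards again. Together they must keep $w$ and $w'$ covered at all times.

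## 2 Related Literature

Dvořák [8] and Dell, Grohe and Rattan [7] characterized the Weisfeiler–Leman tests by homomorphism counts. Roberson [17] introduced homomorphism distinguishing closed classes, and Neuen [16] proved that the graphs of treewidth at most $k$ form such a class. Exact descriptions of what graph networks count are given in [14, 20]. Proofs of this kind typically combine the Cai–Fürer–Immerman construction [6] with a pursuit game in which moving backwards does not help the pursuers; see [2].

Beyond graphs, Scheidt and Schweikardt related generalized hypertree width to a counting logic [18], and acyclic queries to relational colour refinement [19]. Aivasiliotis et al. [4] developed higher-dimensional relational refinement, and Jiang et al. [13] organize hypergraph networks by the same width. Our results concern the equivalence defined by counts of width-$k$ queries, so they apply to any test or architecture with that separating power.

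The pursuit game for hypertree width is the *robber and marshals* game [9]. Adler [1] showed that moving backwards does help the marshals. The permanently covered vertices in Table 1 follow an idea from her constructions. Adler, Gottlob and Grohe [3] proved that hypertree width is at most $3k+1$ whenever $k$ marshals win. Our upper bound combines a version of their separator argument with the method of [16, 17]. A sweep is also a winning strategy for the marshals, so our lower bound shows that their factor of three is optimal.

Our proof that sweeps suffice averages over colour classes, as is done for fractional isomorphisms and their higher-order versions [12]. A related effect appears in the *connectors* of Lovász and Szegedy [15], which express an edge as a linear combination of longer paths.

## 3 Counting over Relational Data

A *database* $A$ is a finite set with finitely many named relations. A *query* $F$ is a finite set of *atoms* $R(v_1,\dots,v_r)$, and $V(F)$ is the set of variables occurring in them. We often identify an atom with its set of variables. An *answer* is a map $V(F)\to A$ satisfying all atoms, and $\hom(F,A)$ is the number of answers.

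A *tree decomposition* of $F$ assigns a *bag* of variables to each node of a tree. Every atom must lie in some bag, and the nodes whose bags contain a given variable must form a subtree. A set of variables is *$k$-covered* if it lies in the union of at most $k$ atoms. A decomposition has *width* at most $k$ if all its bags are $k$-covered. The least possible width is the *generalized hypertree width* $\mathrm{ghw}(F)$. Allowing fractional covers gives the *fractional hypertree width* $\mathrm{fhw}(F)\le \mathrm{ghw}(F)$ [11].

We write $A\equiv_k B$ if $\hom(G,A)=\hom(G,B)$ for every query $G$ with $\mathrm{ghw}(G)\le k$.

> **Definition 1 (Counting dimension).** The counting dimension $\dim(F)$ is the least $k\ge1$ such that $A\equiv_k B$ implies $\hom(F,A)=\hom(F,B)$.

Clearly $\dim(F)\le \mathrm{ghw}(F)$ for nonempty $F$. Our question is whether equality always holds.

### 3.1 Views, Pooling and Broadcasting

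A *view* is a query with at most $k$ atoms, and a *hidden table* assigns a real number to each answer of a view. An *order-$k$ network* starts from constant tables and applies finitely many operations of two kinds:

1. It applies an arbitrary real function entrywise to tables on the same view.
2. Given a table $f$ on a view $W$, possibly with its variables renamed, it forms a table on a view $U$. The entry at $a$ is the sum of $f(b)$ over all answers $b$ that agree with $a$ on the shared variables.

The second operation is the pooling and broadcasting form of equivariant linear layers on relational tensors [10], applied to sparse views. The output is a table on the empty view, which is a single number.

> **Claim 1.** We have $A\equiv_k B$ if and only if every order-$k$ network has the same output on $A$ and $B$. Hence $\dim(F)\le k$ if and only if, on every finite set of databases, some order-$k$ network computes $\hom(F,\cdot)$ exactly.

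This is the network version of the characterizations in [4, 18]. We include a proof in Appendix A.1.

## 4 Sweeps of a Query

A *cut* of $F$ is a partition $(P,S,Q)$ of $V(F)$, with empty parts allowed, such that no atom meets both $P$ and $Q$. We call $S$ the *separator*.

> **Definition 2 (Sweep).** A sweep of width $k$ is a sequence of cuts with $k$-covered separators that leads from $(\emptyset,\emptyset,V(F))$ to $(V(F),\emptyset,\emptyset)$. Of any two consecutive cuts, one must arise from the other by moving variables into the separator.

A variable may pass between $P$ and $Q$ many times, so a sweep does not give a dynamic program for the query. It nevertheless determines the count.

> **Theorem 4.1.** If $F$ has a sweep of width $k$, then $\dim(F)\le k$.

The idea is to evaluate $Q$ in one database and $P$ in the other, and to join the two evaluations by averaging over indistinguishable assignments of $S$. This hybrid count is unchanged by a step in either direction. The proof is in Appendix A.2.

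**Schedules.** We now introduce a compact way to specify a query together with a sweep. A *schedule* of width $k$ has a finite set of *vertices*, *times* $1,\dots,\tau$, and $k$ sets of vertices at each time, called *guards*. A vertex is *present* at time $t$ if it belongs to a guard of that time. Each vertex has a *home*, which is one of the times at which it is present.

*Gap* $g$ lies between times $g$ and $g+1$. A vertex *spans* this gap if it is present at both times. Two vertices are *compatible* if every gap between their homes is spanned by at least one of them. We require the members of each guard to be pairwise compatible.

**The query of a schedule.** Given a schedule $\Sigma$ and $M\ge2$, the query $F(\Sigma,M)$ has $M$ variables for each vertex, called its *copies*. Each nonempty guard gives an atom containing all copies of its members. In addition, a binary atom joins every two variables that are copies of equal or compatible vertices. All atoms have different relation names.

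We will use the Helly property, which says that pairwise intersecting subtrees of a tree have a common node.

> **Claim 2.** Let $\Sigma$ be a schedule of width $k$.
>
> (a) The query $F(\Sigma,M)$ has a sweep of width $k$.
>
> (b) In any tree decomposition of this query, the nodes whose bags contain all copies of a vertex $v$ form a subtree $T_v$. The subtrees of any set of pairwise compatible vertices have a common node.

*Proof.* (a) We keep all copies of a vertex together. For each gap $0\le g\le\tau$, put the vertices spanning $g$ in the separator. For each time $t$, put the vertices present at $t$ in the separator. In both cases, put the other vertices in $P$ if their home is earlier and in $Q$ if it is later.

At a gap, no vertex of $P$ is compatible with a vertex of $Q$, so we have a cut. The partition at time $t$ arises from each of those at gaps $t-1$ and $t$ by moving vertices into the separator. Its separator is covered by the $k$ guards of time $t$. Listing gaps and times in order therefore gives a sweep.

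(b) Any two of the copies in question share an atom, so the Helly property applies. ∎

**Example 1** [Table 1]. Give $z_0,u,w,w'$ home 1. Give $z_1,z_2,z_3$ homes $2,4,6$, and give $z_4,u'$ home 7. Consecutive vertices on the cycle
$$u,\ z_0,\ z_1,\ z_2,\ z_3,\ z_4,\ u',\ u$$
are compatible. For the pair $u,u'$, this holds because $u'$ spans gaps 1–3 and $u$ spans gaps 4–6. The vertices $w,w'$ are always present, so they are compatible with everything. Thus Table 1 is a schedule of width 2.

For $k>2$, add $k-2$ further vertices, each forming a singleton guard at every time. Call the resulting schedule $\Sigma_k$. In Appendix A.3 we show that $\mathrm{fhw}(F(\Sigma_k,2))\ge k+1$.

## 5 Counting Beyond Hypertree Width

Example 1 saves one unit of width. To save a factor of three, we use $m$ parallel *tracks*, each of which costs the sweep one guard. Four more guards will force some bag of every decomposition to use three guards per track on average.

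### 5.1 Tracks and Scopes

Fix $m\ge1$. Define $N_0=1$ and $N_d=1+d(N_{d-1}+1)$, and set
$$N=N_{6m},\qquad n=3N+4,\qquad \tau=13n(N+2).$$
All intervals below are intervals of integers. The *scopes* of level 1 are $[1,n],[n+1,2n],\dots,[\tau-n+1,\tau]$. The only scope of level 2 is $[1,\tau]$.

The schedule $\Theta_m$ has $m+4$ guards at each time $t$:
$$\alpha_{t,1},\dots,\alpha_{t,m},\quad \beta^1_t,\ \gamma^1_t,\ \beta^2_t,\ \gamma^2_t .$$
We call $\alpha_{t,i}$ a guard *of track $i$*. There are three kinds of vertices, and each belongs only to the guards listed for it.

- **Track vertices.** For $0\le g\le\tau$ and $1\le i\le m$, the vertex $z_{g,i}$ has home $\max(g,1)$. It belongs to those of $\alpha_{g,i}$ and $\alpha_{g+1,i}$ that exist.
- **Left vertices.** Let $I=[p+1,q]$ be a scope of level $\ell$. For every track $i$, time $r\in I$ and set $\Lambda\subseteq I$, the vertex $b(I,i,r,\Lambda)$ has home $p+1$. It belongs to $\alpha_{t,i}$ for $p<t\le r$, and to $\beta^\ell_t$ for $t\in\Lambda$.
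- **Right vertices.** For the same parameters, the vertex $c(I,i,r,\Lambda)$ has home $q$. It belongs to $\alpha_{t,i}$ for $r\le t\le q$, and to $\gamma^\ell_t$ for $t\in\Lambda$.

Each member of $\alpha_{t,i}$ is present at all times from its home to $t$, so any two members are compatible. The members of $\beta^\ell_t$ all have the same home, and so do those of $\gamma^\ell_t$. Hence $\Theta_m$ is a schedule.

Intuitively, a decomposition can cross a scope only by holding a second position on every track. The two levels of scopes then add two positions to the current one. In Appendix A.4 we prove that $\mathrm{ghw}(F(\Theta_m,6m))\ge 3m$.

### 5.2 The Widest Countable Queries

We can now state our main result.

> **Theorem 5.1.** Let $\omega(k)$ be the supremum of $\mathrm{ghw}(F)$ over all queries with $\dim(F)\le k$. Then $\omega(1)=1$, and for every $k\ge2$,
> $$\max\{k+1,\ 3k-12\}\ \le\ \omega(k)\ \le\ 3k-1 .$$
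> Moreover, for every $k\ge2$ some query of arity six has $\dim(F)\le k$ and $\mathrm{fhw}(F)\ge k+1$.

Thus the queries of generalized hypertree width at most $k$ are homomorphism distinguishing closed if and only if $k=1$. Taking $k=\lfloor w\rfloor$ shows that the queries of fractional hypertree width at most $w$ are not closed for any real $w\ge2$. In terms of networks, a query of generalized hypertree width $W$ always needs order at least $(W+1)/3$, and for arbitrarily large $W$ there are queries for which order $W/3+4$ is enough.

## Conclusion and Future Work

Generalized hypertree width describes which databases a relational network separates, but it describes which queries the network counts only up to a factor of three. This factor is tight.

Our bounds leave an additive gap of at most eleven, and the queries that approach the factor of three have very large arity. We also do not know whether $\dim(F)$ is computable. Finally, the networks given by Claim 1 depend on the size of the databases, and it would be useful to know how deep they must be.

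## Broader Impact

This work is theoretical. It shows that the width of a query alone can overstate the network order needed to represent its count. It makes no claim about whether training will find such a representation.

## A Proofs

To *glue* two queries along a common set of variables, we rename their other variables apart and take the union of their atoms. Suppose each query has a decomposition of width at most $k$ with that set inside a bag. Joining the two bags by an edge then gives such a decomposition of the glued query.

### A.1 Proof of Claim 1

($\Longrightarrow$) On two fixed databases, every entrywise function can be replaced by an interpolating polynomial. We show by induction that each table on a view $U$ is a linear combination, with the same coefficients for both databases, of functions that count the extensions of an answer of $U$ to a query $G\supseteq U$. Each $G$ will have a decomposition of width at most $k$ with $V(U)$ inside a bag.

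For constants, take $G=U$. For products, glue along $V(U)$. For pooling from $W$ to $U$, glue $G$ and $U$ along $V(W)\cap V(U)$. On the empty view we obtain a linear combination of counts of width at most $k$, and these agree on $A$ and $B$.

($\Longleftarrow$) We compute $\hom(G,\cdot)$ from a decomposition of width at most $k$, rooted at an empty bag. For each bag, form a view from its covering atoms, renaming the variables outside the bag to new ones. Every answer of $G$ restricts to an assignment of the bag that extends to this view.

Proceed from the leaves. At each node, multiply the tables pooled from its children by the indicators of the atoms inside its bag. These indicators are obtained by pooling constant tables on one-atom views. Then divide by the number of answers of the view that have the same restriction to the bag, which is again a pooled constant table. Each assignment of a bag is now counted once. This is the usual dynamic program, and its value at the root is $\hom(G,\cdot)$.

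For the last statement, finitely many networks separate the $\equiv_k$-classes of a finite set of databases. If $\dim(F)\le k$, a final entrywise function maps their outputs to $\hom(F,\cdot)$. The converse follows by considering sets of two databases. ∎

### A.2 Proof of Theorem 4.1

Fix $A\equiv_kB$, and let $S\subseteq V(F)$ be $k$-covered. An assignment of $S$ into $A$ or $B$ is *consistent* if, for every atom $e$ meeting $S$, its restriction to $e\cap S$ extends to an assignment satisfying $e$. Let $\Omega_S=\Omega_S^A\sqcup\Omega_S^B$ be the set of consistent assignments. Restrictions of consistent assignments are consistent, and $\Omega_\emptyset$ has one element for each database.

**Lemma 1.** *The sets $\Omega_S$ can be partitioned into classes such that:*

*(i) for $T\subseteq S$, restriction maps each class of $\Omega_S$ onto a class of $\Omega_T$, with fibres of equal size;*

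*(ii) each class contains equally many assignments into $A$ and into $B$.*

*Proof.* Let $G_S$ contain one copy of each atom of $F$ that meets $S$, with the variables outside $S$ replaced by new variables private to that copy. An *$S$-query* is a query that contains $G_S$, up to renaming outside $S$, and has a decomposition of width at most $k$ with $S$ inside a bag. The query $G_S$ is itself an $S$-query, using one bag $S$ and one bag for each atom.

For an $S$-query $G$, let $f_G(a)$ be the number of answers of $G$ extending the assignment $a$. It is zero when $a$ is inconsistent. Let $\mathcal A_S$ be the real span of these functions on $\Omega_S$.

Gluing along $S$ shows that $\mathcal A_S$ is closed under products. It contains the strictly positive function $f_{G_S}$. Applying a suitable polynomial without constant term shows that it contains $1$. By interpolation, $\mathcal A_S$ consists of all functions that are constant on the classes of the partition that it induces. We use this partition.

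Now glue a $T$-query $G$ and an $S$-query $G'$ along $T$. The result is both an $S$-query and a $T$-query. Its two associated functions are
$$a'\mapsto f_G(a'|_T)\,f_{G'}(a')\qquad\text{and}\qquad a\mapsto f_G(a)\sum_{a'\in\Omega_S:\ a'|_T=a}f_{G'}(a').$$
By bilinearity, we may replace either $f_G$ or $f_{G'}$ by $1$. Hence broadcasting maps $\mathcal A_T$ into $\mathcal A_S$, and pooling maps $\mathcal A_S$ into $\mathcal A_T$.

Broadcasting class indicators shows that each class $\kappa$ of $\Omega_S$ restricts into a single class $\kappa'$. Pooling the indicator of $\kappa$ shows that all elements of $\kappa'$ have equally many extensions in $\kappa$. This proves (i).

Since $A\equiv_kB$, the two elements of $\Omega_\emptyset$ form one class. Thus (ii) is the case $T=\emptyset$ of (i). ∎

*Proof of the theorem.* Let $(P,S,Q)$ be a cut with $k$-covered separator. For $a\in\Omega_S$, let $\mathrm{ext}_Q(a)$ count the extensions of $a$ to $S\cup Q$ that satisfy all atoms meeting $Q$. Define $\mathrm{ext}_P$ in the same way. Write $\kappa^A,\kappa^B$ for the two halves of a class $\kappa$, and set
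$$\Phi(P,S,Q)=\sum_{\kappa}\Big(\sum_{a\in\kappa^A}\mathrm{ext}_Q(a)\Big)\Big(\frac1{|\kappa^B|}\sum_{b\in\kappa^B}\mathrm{ext}_P(b)\Big),\tag{1}$$
where $\kappa$ ranges over the classes of $\Omega_S$. At the first cut of a sweep, $\Phi=\hom(F,A)$. At the last cut, $\Phi=\hom(F,B)$. It remains to show that moving variables into the separator preserves $\Phi$.

Suppose $(P,S,Q')$ arises from $(P,T,Q)$ by moving $Q\setminus Q'$ into the separator. For $a\in\Omega_T^A$ we have
$$\mathrm{ext}_Q(a)=\sum_{a'\in\Omega_S^A:\ a'|_T=a}\mathrm{ext}_{Q'}(a').\tag{2}$$
Indeed, an extension counted on the left restricts to a consistent assignment of $S$: the atoms meeting $Q$ are satisfied, and every other atom $e$ has $e\cap S=e\cap T$. Conversely, an atom that meets $Q$ but not $Q'$ lies inside $S$, so every consistent $a'$ satisfies it.

The atoms meeting $P$ lie in $P\cup T$, so $\mathrm{ext}_P(b)$ depends only on $b|_T$. By Lemma 1(i), the second factor in (1) is therefore the same for a class of $\Omega_S$ and for its image in $\Omega_T$. Grouping the classes by their images and applying (2) gives $\Phi(P,S,Q')=\Phi(P,T,Q)$.

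By Lemma 1(ii), formula (1) is symmetric under exchanging $(A,Q)$ with $(B,P)$. Moving variables from $P$ therefore also preserves $\Phi$. A move from both sides is a composition of these two moves. ∎

### A.3 Proof of Theorem 5.1: the lower bound $k+1$

We write $[x,x']$ for the path between two nodes of a tree. A *chain* is a sequence of subtrees in which consecutive members intersect.

**Lemma 2.** *Let $U_0,\dots,U_r$ be a chain.*

*(a) If $r\ge2$ and $U_0\cap U_r\neq\emptyset$, then $U_0\cap U_h\cap U_r\ne\emptyset$ for some $0<h<r$.*

*(b) If $x\in U_0$ and $x'\in U_r$, then the chain covers $[x,x']$. There is also a sequence of indices from $0$ to $r$ in which the subtrees of any two consecutive indices share a node of $[x,x']$.*

*Proof.* For (a), apply the Helly property to $U_0$, $U_r$ and $U_1\cup\dots\cup U_{r-1}$. For (b), every edge of $[x,x']$ separates $x$ from $x'$, so it lies in some $U_h$. List $0$, then one such index for each edge in order, and finally $r$. ∎

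Let $F=F(\Sigma_k,2)$, which has arity six. By Claim 2(a) and Theorem 4.1, $\dim(F)\le k$. Consider any tree decomposition of $F$. By Claim 2(b) and Lemma 2(a), some $T_{z_j}$ meets $T_u\cap T_{u'}$. There are two cases.

- If $j\ge1$, apply Lemma 2(a) to the subtrees of $z_0,\dots,z_j,u$. Some node lies in the subtrees of $z_0$, $z_i$ and $u$, with $i\ge1$. Choose the triple $\{z_1,u,w\}$ if $i=1$, and $\{z_0,z_i,u\}$ otherwise.
- If $j=0$, apply it to the subtrees of $z_4,\dots,z_0,u'$. Some node lies in the subtrees of $z_4$, $z_i$ and $u'$, with $i\le3$. Choose $\{z_3,u',w'\}$ if $i=3$, and $\{z_4,z_i,u'\}$ otherwise.

Add the $k-2$ extra vertices to the chosen triple. Vertices that are always present are compatible with all others. By the Helly property, one bag therefore contains both copies of these $k+1$ vertices.

By Table 1, no guard contains two of these vertices. Every atom thus contains at most two of their $2(k+1)$ copies. Any fractional cover of the bag has weight at least $k+1$, so $\mathrm{ghw}(F)\ge\mathrm{fhw}(F)\ge k+1$. ∎

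### A.4 Proof of Theorem 5.1: the lower bound $3k-12$

We may assume $k\ge5$. Let $m=k-4$ and $F=F(\Theta_m,6m)$. Again $\dim(F)\le k$. Suppose, for a contradiction, that $F$ has a decomposition of width less than $3m$.

Fewer than $3m$ binary atoms cannot cover all $6m$ copies of a vertex. Each node $y$ therefore has a set $J_y$ of fewer than $3m$ guards whose union contains every vertex $v$ with $y\in T_v$.

Let $U_g=\bigcap_iT_{z_{g,i}}$. By Claim 2(b), the sequence $U_0,\dots,U_\tau$ is a chain. We use the following observation throughout:

$(\ast)$ If $y\in U_g$, then on every track $J_y$ has a guard of time $g$ or $g+1$.

Let $I=[p+1,q]$ be a scope. Its left vertices and the vertices $z_{p,i}$ are pairwise compatible. Hence some node $\lambda_I\in U_p$ lies in the subtrees of all its left vertices. Likewise, some node $\rho_I\in U_q$ lies in the subtrees of all its right vertices.

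We first need a weak form of the known lower bound for two-hop shortcuts on a line [5].

**Lemma 3.** *Let $X_1,\dots,X_s$ be pairwise disjoint nonempty intervals, and let $H_1,\dots,H_s$ be sets of at most $d$ integers. Suppose that for all $j\ne j'$, the set $H_j\cap H_{j'}$ meets the smallest interval containing $X_j\cup X_{j'}$. Then $s\le N_d$.*

*Proof.* We use induction on $d$, the case $d=0$ being clear. Let $X_1$ be the leftmost interval. For each $j>1$, choose $g_j\in H_1\cap H_j$ with $g_j\le\max X_j$.

Fix $g\in H_1$ and consider the indices with $g_j=g$. At most one of their intervals contains $g$, and the rest lie to its right. The rest still satisfy the hypothesis after $g$ is deleted from their sets, so there are at most $N_{d-1}$ of them. Thus $s\le1+d(N_{d-1}+1)$. ∎

A *window* of a scope $I$ is a subinterval containing neither end of $I$. Two windows are *apart* if some time lies strictly between them. A node $y$ is *confined* to a window $W$ of $I$ if, on some track, $J_y$ has no guard with time in $I\setminus W$.

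**Lemma 4.** *Let $W_1,\dots,W_s$ be pairwise apart windows of a scope $I$. If each has a node of $[\lambda_I,\rho_I]$ confined to it, then $s\le N$.*

*Proof.* Let $H_y$ be the set of gaps $g$ for which $J_y$ has a guard of time $g$ or $g+1$. Then $|H_y|\le6m$.

Take nodes $y,y'$ on the path, with $y$ no farther from $\lambda_I$ than $y'$. Suppose they are confined to $W$ and $W'$, on tracks $i$ and $i'$ respectively. With $\ell$ the level of $I$, consider the vertices
$$b=b\big(I,\ i,\ \min W-1,\ \{t\in I:\beta_t^\ell\notin J_y\}\big),$$
$$c=c\big(I,\ i',\ \max W'+1,\ \{t\in I:\gamma_t^\ell\notin J_{y'}\}\big).$$
No guard of $J_y$ contains $b$, so $y\notin T_b$. Likewise $y'\notin T_c$. Since $\rho_I\in T_c$ and $y'\in[y,\rho_I]$, we also have $y\notin T_c$.

The set $T_b\cup T_c$ thus contains $\lambda_I$ and $\rho_I$ but misses $y$. It follows that $T_b\cap T_c=\emptyset$, so $b$ and $c$ are incompatible. Some gap $g$ between their homes is spanned by neither. By the choice of $b$ and $c$,
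$$\min W-1\le g\le\max W'\qquad\text{and}\qquad g\in H_y\cap H_{y'}.$$
Lemma 3 now applies to the disjoint intervals $[\min W_j-1,\max W_j]$. ∎

Call a node $y$ *double on* an interval if, on every track, $J_y$ has at least two guards with times in that interval. The scopes of level 1 supply such nodes.

**Lemma 5.** *If $x\in U_g$, $x'\in U_{g'}$ and $g'-g\ge2n$, then some node of $[x,x']$ is double on $[g,g'+1]$.*

*Proof.* Suppose not. By $(\ast)$, no node of $[x,x']$ lies in two subtrees $U_h,U_{h'}$ with $h,h'\in[g,g']$ and $|h-h'|\ge2$. The index sequence of Lemma 2(b) therefore moves in steps of at most one. Hence every $U_h$ with $g\le h\le g'$ meets the path.

Choose a scope $I=[p+1,q]$ of level 1 with $g\le p<q\le g'$. Choose nodes $x_p\in U_p$ and $x_q\in U_q$ on the path. By the same argument, for each $h\in[p+2,q-2]$ there is a node $y_h\in U_h$ on $[x_p,x_q]$. This node lies in neither $U_p$ nor $U_q$. Since
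$$[x_p,x_q]\subseteq U_p\cup[\lambda_I,\rho_I]\cup U_q,$$
it lies on $[\lambda_I,\rho_I]$.

The node $y_h$ is not double, so on some track $J_{y_h}$ has at most one guard with time in $I$. By $(\ast)$, the node is confined to $[h,h+1]$. The values $h=p+2,\ p+5,\ \dots,\ p+2+3N=q-2$ give $N+1$ pairwise apart windows, contradicting Lemma 4. ∎

Next we rule out long jumps along the tracks.

**Lemma 6.** *If $U_g\cap U_{g'}\ne\emptyset$, then $|g-g'|\le4n+1$.*

*Proof.* Suppose $U_a\cap U_{a'}\ne\emptyset$ and $a'-a\ge2$. By Lemma 2(a), some node lies in $U_a\cap U_h\cap U_{a'}$ with $a<h<a'$. If $a+2\le h\le a'-2$, then $(\ast)$ gives this node $3m$ guards, which is impossible. So one of the pairs $(a+1,a')$ and $(a,a'-1)$ also has intersecting subtrees.

Now suppose $x\in U_g\cap U_{g'}$ with $g'-g\ge4n+2$. Shrinking the pair $4n$ times gives a node $x'\in U_a\cap U_{a'}$ with $a'-a\ge2$. Moreover, $a-g\ge2n$ or $g'-a'\ge2n$.

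In the first case, Lemma 5 gives a node of $[x,x']$ that is double on $[g,a+1]$. By Lemma 2(b), this node also lies in some $U_h$ with $h\ge a'$. In the second case, some node of $[x,x']$ is double on $[a',g'+1]$ and lies in some $U_h$ with $h\le a$. In either case $(\ast)$ gives the node a third guard on every track, which is impossible. ∎

We finish with the scope $I=[1,\tau]$ of level 2. By Lemmas 2(b) and 6, every interval $[a,a+5n]\subseteq[0,\tau]$ contains an index $g$ such that $U_g$ meets $[\lambda_I,\rho_I]$.

For $j=1,\dots,N+1$, put $a_j=13nj$. Choose such indices in $[a_j,a_j+5n]$ and in $[a_j+7n,a_j+12n]$. By Lemma 5, some node $y_j\in[\lambda_I,\rho_I]$ is double on
$$W_j=[a_j,\ a_j+12n+1].$$
Since $|J_{y_j}|<3m$, some track has no further guard, and so $y_j$ is confined to $W_j$. The $N+1$ intervals $W_j$ are pairwise apart windows of $I$, contradicting Lemma 4. Hence $\mathrm{ghw}(F)\ge3m=3k-12$. ∎

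### A.5 Proof of Theorem 5.1: the upper bounds

Two variables are *adjacent* if they share an atom, and the components of $F-Y$ are taken in this graph. A *$k$-haven* chooses a component $\eta(Y)$ of $F-Y$ for every $k$-covered set $Y$, such that $Y\subseteq Y'$ implies $\eta(Y')\subseteq\eta(Y)$. The upper bounds follow from the next two lemmas.

**Lemma 7.** *If $F$ has a $k$-haven, then $\dim(F)>k$.*

*Proof.* Fix $v_0\in\eta(\emptyset)$. Take an unknown $x_{v,e}\in\mathbb F_2$ for each atom $e$ and each variable $v\in e$. For $\delta\in\{0,1\}$, consider one equation for each variable and one for each atom:
$$\sum_{e\ni v}x_{v,e}=\delta\cdot[v=v_0],\qquad\qquad \sum_{v\in e}x_{v,e}=0.$$
The elements of the database $A_\delta$ are the pairs $(v,(x_{v,e})_{e\ni v})$ that satisfy the equation of $v$. For each atom $e=R(v_1,\dots,v_r)$, choose an element over each of its distinct variables. Put the resulting tuple in $R$ whenever the equation of $e$ holds.

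An answer of a query $G$ in $A_\delta$ projects to a homomorphism $\varphi:G\to F$. The answers over a fixed $\varphi$ are the solutions of a linear system, and the system for $\delta=0$ is the homogeneous version of the system for $\delta=1$. Therefore $\hom(G,A_1)\le\hom(G,A_0)$, with equality exactly when every $\varphi$ lifts to $A_1$.

The identity of $F$ does not lift, because the equations of the component $\eta(\emptyset)$ sum to $0=1$. Hence $\hom(F,A_1)<\hom(F,A_0)$.

Now let $G$ have a decomposition of width at most $k$, rooted at an empty bag, and fix $\varphi:G\to F$. The image $Y_y$ of the bag at each node $y$ is $k$-covered in $F$. We choose at each node a vector $x^y$ that satisfies all equations for $\delta=1$, except the equation of one variable in $\eta(Y_y)$. At the root, take the zero vector.

For a child $y'$ of $y$, both $\eta(Y_y)$ and $\eta(Y_{y'})$ lie in $\eta(Y_y\cap Y_{y'})$. Within this component, take a path from the exceptional variable to $\eta(Y_{y'})$. For each step from $v$ to $v'$ through an atom $e$, flip $x_{v,e}$ and $x_{v',e}$. This moves the exception to the end of the path and changes no unknown of a variable in $Y_y\cap Y_{y'}$. Let $x^{y'}$ be the result.

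Send each variable $w$ in the bag at $y$ to the element over $\varphi(w)$ specified by $x^y$. Adjacent nodes give the same value, so this map is well defined. It satisfies every atom of $G$, since each atom lies in a bag. Thus $\varphi$ lifts, and $A_0\equiv_kA_1$. ∎

**Lemma 8.** *If $F$ has no $k$-haven, then $\mathrm{ghw}(F)\le3k-1$. If moreover $k=1$, then $\mathrm{ghw}(F)\le1$.*

*Proof.* Let $C$ be a nonempty connected set of variables whose set $\partial C$ of outside neighbours is $(2k-1)$-covered. By induction on $|C|$, we build a decomposition on $C\cup\partial C$ that contains every atom meeting $C$ in a bag and has $\partial C$ in its root bag. Its bags will be covered by the stated number of atoms of $F$. Applying this to the components of $F$ proves the lemma.

Write $\partial C=X_1\cup\dots\cup X_r$, where $r\le2k-1$ and each $X_i$ lies in an atom. We claim that some $k$-covered set $Y$ meets $C$ and has the property that every component of $F-Y$ meets at most $k-1$ of the sets $X_i$.

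Suppose not, and define $\eta$ as follows. If $Y$ misses $C$, let $\eta(Y)$ be the component containing $C$. If $Y$ meets $C$, let $\eta(Y)$ be the component meeting at least $k$ of the $X_i$. This component is unique because each $X_i$ meets at most one component.

For $Y\subseteq Y'$, the inclusion $\eta(Y')\subseteq\eta(Y)$ is immediate if both sets meet $C$ or both miss it. If only $Y'$ meets $C$, then $\eta(Y')$ contains a neighbour of $C$, and so it again lies in $\eta(Y)$. Thus $\eta$ is a $k$-haven, a contradiction.

With $Y$ as claimed, take the root bag $\partial C\cup(Y\cap C)$, which is $(3k-1)$-covered. When $k=1$, the claim gives $\partial C\subseteq Y$, so this bag is $1$-covered.

Each component $C'$ of $C\setminus Y$ has $\partial C'$ inside the root bag. The set $\partial C'\setminus Y$ is contained in $\partial C$ and in a single component of $F-Y$, so at most $k-1$ of the $X_i$ cover it. Hence $\partial C'$ is $(2k-1)$-covered. Attaching the decompositions of these components to the root completes the induction. ∎
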